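# The exact scope of modular SAT translations in team semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when formulas in lax team semantics can be compiled into tractable classes of Boolean formulas. The language has dependence, constancy, exclusion, inclusion, anonymity and independence atoms, and block disjunction. We give the answer for every *shape*: a syntax tree in which the variables, the first-order subformulas and the first-order guards of quantifiers are left unspecified. For each of eight target classes, a syntactic test decides whether all formulas of the shape have logspace translations, or some formula of the shape needs size $2^{n^{\Omega(1)}}$. These lower bounds are unconditional. We also show that the worst-case data complexity of model checking for each shape is first-order, NL-complete, PTIME-complete or NP-complete.

## 1 Introduction

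Team semantics makes data dependences part of the logical language [Väänänen, 2007]. Very small formulas can then have an NP-complete model-checking problem. One would therefore like to read off from a formula's syntax which algorithms apply to it.

Durand, Kontinen and Väänänen [2022], henceforth DKV, proposed a modular method for this. Their main theorem translates a fixed formula and an input structure into a Boolean formula describing the satisfying teams. A table records the clause types produced by each atom and operator. It gives sufficient conditions for reaching a tractable class, but does not say when a better translation exists.

Several thresholds are known for model checking. Kontinen [2013] found NL-complete disjunctions of two dependence atoms and NP-complete disjunctions of three. Durand et al. [2022] introduced disjunction width and treated fragments of dependence and independence logic. Hannula and Hella [2019] located thresholds between NL and PTIME in inclusion logic. More recently, Fröhlich et al. [2025] classified disjunctions of two dependence atoms, and Barlag et al. [2026] characterized first-order rewritability in quantifier-free and universal dependence logic. These results concern particular atoms or particular combinations of operators.

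**Contributions of the paper.** We replace the sufficient conditions of DKV by necessary and sufficient ones, for arbitrary combinations of the atoms and operators in their table.

- Theorem 3 determines which shapes translate into each of their six clause classes, and into affine formulas. Every other shape has a formula that requires exponential size, even with auxiliary variables and disjunctions of formulas from the class.
- The same theorem gives a new translation, into formulas on which unit propagation decides whether a partially specified team can be completed. It covers shapes outside all seven other classes, and its range is again exact.
- Theorem 12 gives the worst-case complexity of model checking for every shape. The main new parameter is a *conjunction width*, dual to disjunction width.

The upper bounds hold for all formulas of a shape. The lower bounds hold for one formula of that shape, whose quantifiers, if any, carry first-order guards. Other formulas of the shape may be easier. We do not treat strict semantics or strict block disjunction. Our results also correct the rule for block disjunction in the arXiv version of DKV.

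**Organization of the paper.** Section 2 introduces shapes and the target classes. Section 3 proves the translation theorem. Section 4 classifies model checking and discusses particular fragments.

## 2 Preliminaries

### 2.1 Syntax and semantics

Structures $\mathfrak A$ are finite and relational, with nonempty domain $A$. A *team* is a set of assignments $V\to A$, for a fixed finite set $V$ containing the free variables. We omit $\mathfrak A$ from the notation. A first-order formula $\alpha$ holds in a team $X$ if every $s\in X$ satisfies it. We also write $\alpha$ for the set of its satisfying assignments. The other clauses are as follows.

- $\mathrm{dep}(\bar x,y)$: members of $X$ that agree on $\bar x$ agree on $y$. The constancy atom is $\mathrm{dep}(y)$.
- $\bar x\mid\bar y$: there are no $s,t\in X$ with $s(\bar x)=t(\bar y)$.
- $\bar x\subseteq\bar y$: each $s\in X$ has a *witness* $t\in X$ with $t(\bar y)=s(\bar x)$.
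- $\bar x\,\Upsilon\,\bar y$: each $s\in X$ has a witness $t\in X$ with $t(\bar x)=s(\bar x)$ and $t(\bar y)\ne s(\bar y)$.
- $\bar y\perp_{\bar x}\bar z$: all $s,t\in X$ that agree on $\bar x$ have a witness $u\in X$ with $u(\bar x\bar y\bar z)=s(\bar x\bar y)t(\bar z)$.
- $\psi_1\wedge\psi_2$: both conjuncts hold in $X$.
- $\psi_1\vee\psi_2$: $X=Y\cup Z$ for some $Y\models\psi_1$ and $Z\models\psi_2$.
- $\psi_1\vee^b_x\psi_2$: the same, but $Y$ and $Z$ must be unions of *blocks*, the classes of $X$ under agreement on $x$.

We allow a quantifier to bind a tuple of fresh variables and to carry a first-order guard. This is only an abbreviation:
$$(\exists\bar y.\alpha)\psi:=\exists\bar y(\alpha\wedge\psi),\qquad(\forall\bar y.\alpha)\psi:=\forall\bar y(\neg\alpha\vee(\alpha\wedge\psi)).$$
Let $N(s)$ be the set of extensions of $s$ to $\bar y$ that satisfy $\alpha$, and let $N(X)=\bigcup_{s\in X}N(s)$. Lax semantics gives these clauses.

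- $(\exists\bar y.\alpha)\psi$: some $Y\subseteq N(X)$ that meets every $N(s)$, $s\in X$, satisfies $\psi$.
- $(\forall\bar y.\alpha)\psi$: $N(X)\models\psi$.

Ordinary quantifiers are the case of a valid guard. An *evaluation* assigns a team to each node of the syntax tree in accordance with these clauses.

The empty team satisfies every formula. Satisfaction is *local*: it depends only on the restriction of the team to the free variables [Galliani, 2012]. This extends to $\vee^b_x$, with $x$ counted as free, because a union of blocks is determined by a set of values of $x$.

We consider data complexity and logspace reductions. First-order logic with transitive closure, FO(TC), has data complexity in NL [Immerman, 1988].

### 2.2 Shapes and their widths

A *shape* is a term built from the leaves $\mathsf{fo},\mathsf{con},\mathsf{dep},\mathsf{exc},\mathsf{inc},\mathsf{ano},\mathsf{ind}$ by $\wedge,\vee,\vee^b,\exists,\forall$. To obtain a formula of that shape, choose a first-order formula for each $\mathsf{fo}$ and an atom of the indicated kind for each other leaf. Then choose a variable for each $\vee^b$, and variables and a guard for each quantifier. Every formula has a shape.

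**Definition 1.** The *disjunction width* $d$ and the *conjunction width* $c$ are given below. Here $d_i,c_i$ belong to $\sigma_i$, and $\infty\cdot0=0$.

| shape | $d$ | $c$ |
|---|---|---|
| $\mathsf{fo},\mathsf{con}$ | 0 | 0 |
| $\mathsf{dep},\mathsf{exc}$ | 1 | 0 |
| $\mathsf{ano}$ | 0 | 1 |
| $\mathsf{inc}$ | 0 | 2 |
| $\mathsf{ind}$ | 1 | 1 |
| $\sigma_1\wedge\sigma_2$ | $\max(d_1,d_2)$ | $c_1+c_2$ |
| $\sigma_1\vee\sigma_2$ | $d_1+d_2$ | $\max(c_1,c_2)$ |
| $\forall\sigma_1$ | $d_1$ | $\infty\cdot c_1$ |
| $\exists\sigma_1$ | $\infty\cdot d_1$ | $c_1$ |

A shape is *flat* if $d=c=0$, and *mixed* if $d,c>0$. For $\sigma_1\vee^b\sigma_2$ we put $c=\infty\cdot(c_1+c_2)$ and
$$d=\begin{cases}1&\text{if both }\sigma_i\text{ are flat},\\ \infty&\text{if some }\sigma_i\text{ is mixed},\\ \max(3/2,\ d_1+d_2)&\text{otherwise.}\end{cases}$$

**Definition 2.** A *clash* is a subshape of one of these forms:

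- $\sigma_1\wedge\sigma_2$ with $d_1,c_2>0$ or with $c_1,d_2>0$;
- $\forall\sigma_1$ with $\sigma_1$ mixed;
- $\sigma_1\vee^b\sigma_2$ with $c_1,c_2>0$.

A shape is *tame* if $d\le2$ and it has no clash. A *fork* is a subshape $\sigma_1\wedge\sigma_2$ with $c_1,c_2>0$, or $\forall\sigma_1$ with $c_1>0$.

Widths do not increase when passing to a subshape, so subshapes of tame shapes are tame. We have $d=0$ exactly when $\mathsf{dep},\mathsf{exc},\mathsf{ind}$ and $\vee^b$ are absent. We have $c=0$ exactly when $\mathsf{inc},\mathsf{ano}$ and $\mathsf{ind}$ are absent. In the latter case an immediate induction shows that the formulas are downward closed.

### 2.3 Classes of Boolean formulas

An *encoding* of a family $\mathcal F\subseteq\mathcal P(R)$ is a formula
$$\exists\bar p\,(\Theta_1\vee\dots\vee\Theta_m)$$
with free variables $X[r]$, $r\in R$, whose models are the characteristic vectors of the members of $\mathcal F$. It is a *$\mathcal K$-encoding* if all $\Theta_i$ belong to the class $\mathcal K$. We allow the outer disjunction because DKV use it for constancy atoms.

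We use unit, 2-CNF, Horn and dual-Horn formulas in their usual sense. Implicative 2-CNF formulas consist of unit clauses and implications $v\to w$. Affine formulas are systems of linear equations modulo 2. The models of Horn, dual-Horn, 2-CNF and affine formulas are closed under intersection, union, ternary majority and ternary sum modulo 2, respectively [Schaefer, 1978]. Projection preserves these properties.

A *1-EDH* formula, as defined by DKV, consists of:

- unit clauses;
- *forward clauses* $v\to w_1\vee\dots\vee w_k$, at most one for each $v$;
- for some forward clauses, the *back clauses* $w_1\to v,\dots,w_k\to v$, where each variable is on the left of at most one back clause.

A CNF formula is *unit-refuting* if unit propagation refutes every partial assignment to the variables $X[r]$ that does not extend to a model. Horn and dual-Horn formulas are unit-refuting.

We use the following theorem of Alon and Boppana [1987]. For $k=\lfloor m^{1/4}\rfloor$, consider a monotone circuit on the edges of an $m$-vertex graph. If it accepts all graphs with a $k$-clique and rejects all $(k-1)$-colourable graphs, then it has size $2^{\Omega(\sqrt k)}$.

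## 3 Optimal modular translations to SAT

**Theorem 3.** *Let $\sigma$ be a shape and $\mathcal K$ a class in Figure 1.*

1. *If $\sigma$ meets the condition for $\mathcal K$, then for every formula $\varphi$ of shape $\sigma$ a logspace algorithm maps $\mathfrak A$ to a $\mathcal K$-encoding of $\{X:\mathfrak A\models_X\varphi\}$.*
2. *Otherwise there are a formula $\varphi$ of shape $\sigma$, an $\varepsilon>0$ and arbitrarily large structures $\mathfrak A$ for which every such encoding has size at least $2^{|A|^\varepsilon}$.*

*In part 1, one disjunct suffices for the Horn and unit-refuting classes. It suffices for every class if $\sigma$ has no leaf $\mathsf{con}$.*

| target class | condition |
|---|---|
| unit, implicative 2-CNF, affine | $d=c=0$ |
| 2-CNF | $c=0$ and $d\le1$ |
| Horn | $c=0$ and $d\le2$ |
| 1-EDH | $d=0$ and no fork |
| dual-Horn | $d=0$ |
| unit-refuting | tame |

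*Figure 1: The exact range of each target class.*

**Example 4.** The shape
$$\exists(\mathsf{ano}\wedge\mathsf{ano})\ \vee\ \mathsf{ind}\ \vee\ \forall(\mathsf{dep}\wedge\mathsf{exc})$$
is tame, with $d=c=2$. Its formulas have logspace unit-refuting encodings, although each of the other seven classes requires exponential size in the worst case. Replacing $\mathsf{ind}$ by $\forall\,\mathsf{ind}$ creates a clash. Unit-refuting encodings then become exponential too.

### 3.1 The proof of Theorem 3: translations

We first remove constancy atoms, following DKV. Replace the $j$-th such atom $\mathrm{dep}(y)$ by $y=a_j$, for a parameter $a_j\in A$, and call the result $\varphi_{\bar a}$. An evaluation gives each leaf a single team. Hence
$$X\models\varphi\iff X\models\varphi_{\bar a}\text{ for some }\bar a.\tag{1}$$
There are polynomially many tuples $\bar a$, and the widths are unchanged. Flat subformulas are now first-order, and we treat them as leaves.

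For teams $L$ and $U$, let $\mathrm{Ext}_\varphi(L,U)$ say that some $X$ with $L\subseteq X\subseteq U$ satisfies $\varphi$. We call a condition on $L,U$ *monotone* if it is computed from the bits $[s\in L]$ and $[s\notin U]$ by a monotone circuit constructible from $\mathfrak A$ in logspace. Constants are allowed in the circuit.

Formulas with $d=0$ and no constancy atoms are closed under unions, as the next lemma shows. For such a formula and a given variable $x$, let $\mathrm{Max}_\varphi(U;L)$ be the largest $Z\subseteq U$ such that $Z\models\varphi$ and
$$s\in Z,\ t\in L,\ s(x)=t(x)\ \Longrightarrow\ t\in Z.\tag{2}$$
Write $\mathrm{Max}_\varphi(U)$ for the largest satisfying subteam of $U$, which is the case $L=\emptyset$.

**Lemma 5.** *Let $\varphi$ have $d=0$ and no constancy atoms.*

1. *It has a logspace dual-Horn encoding with one disjunct, which is 1-EDH if there is no fork.*
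2. *The condition $s\notin\mathrm{Max}_\varphi(U;L)$ is monotone.*
3. *$\mathrm{Max}_\varphi(U)$ is definable from $U$ in FO if $c\le1$, and in FO(TC) if $c\le2$.*

*Proof.* (1) This is essentially the translation of DKV. A node has variables $X[s]$, and its children have variables $X_i[s]$.

- A first-order leaf $\alpha$ contributes $\neg X[s]$ for $s\notin\alpha$.
- An inclusion or anonymity atom contributes $X[s]\to\bigvee_tX[t]$, where $t$ ranges over the possible witnesses of $s$.
- A conjunction passes its own variables to both children.
- A disjunction contributes $X[s]\leftrightarrow X_1[s]\vee X_2[s]$.
- An existential quantifier contributes $X[s]\leftrightarrow\bigvee_{t\in N(s)}X_1[t]$.
- A universal quantifier contributes $X[s]\leftrightarrow X_1[t]$ for $t\in N(s)$.

Quantifiers also contribute $\neg X_1[t]$ when $t$ violates the guard. The models are exactly the evaluations, and every clause has exactly one negative literal. If there is no fork, the universal rule is never used and every conjunction has a first-order side. The formula is then 1-EDH.

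(2) At the root, add $\neg X[s]$ for $s\notin U$, and $X[s]\to X[t]$ for $t\in L$ with $s(x)=t(x)$. To find the largest model, repeatedly mark a variable false if it is on the left of a clause whose right-hand variables are all marked. Each round is monotone in the earlier marks and in the bits that determine which clauses are present. One round per variable suffices, and unrolling the rounds gives the circuit.

(3) Suppose first that $c\le1$. We construct a symmetric first-order relation $E_\varphi$, possibly with loops, such that $X\models\varphi$ iff every member of $X$ has an $E_\varphi$-neighbour in $X$.

- For first-order $\alpha$, take the loops on $\alpha$.
- For an anonymity atom, take its witness relation.
- For $\psi\wedge\alpha$, restrict $E_\psi$ to $\alpha$.
- For a disjunction, take the union of the two relations.
- For an existential quantifier over $\psi$, join $s$ and $t$ if $E_\psi$ joins a member of $N(s)$ to a member of $N(t)$.

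By symmetry, the claim says that the satisfying teams are the unions of edges $\{s,t\}$. Each step preserves this property. Hence $\mathrm{Max}_\varphi(U)$ consists of the members of $U$ that have a neighbour in $U$.

Now let $c=2$. For an inclusion atom, $s\in\mathrm{Max}(U)$ iff an infinite sequence of successive witnesses starts at $s$ and stays in $U$ [Hannula and Hella, 2019]. Moreover,
$$\begin{aligned}\mathrm{Max}_{\psi_1\vee\psi_2}(U)&=\mathrm{Max}_{\psi_1}(U)\cup\mathrm{Max}_{\psi_2}(U),\\ \mathrm{Max}_{\psi\wedge\alpha}(U)&=\mathrm{Max}_\psi(U\cap\alpha),\\ \mathrm{Max}_{(\exists\bar y.\alpha)\psi}(U)&=\{s\in U:N(s)\cap\mathrm{Max}_\psi(N(U))\neq\emptyset\}.\end{aligned}$$
The remaining case is $\psi_1\wedge\psi_2$ with $c_1=c_2=1$. Here $s\in\mathrm{Max}(U)$ iff $s$ lies on a two-way infinite walk in $U$ that alternates between $E_{\psi_1}$ and $E_{\psi_2}$. Indeed, the vertices of such a walk satisfy both conjuncts. Conversely, in a satisfying team an alternating walk can always be continued at either end. The existence of these infinite walks is a matter of reaching cycles in a definable finite graph, so it is expressible in FO(TC). ∎

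**Lemma 6.** *Let $\varphi$ have a tame shape and no constancy atoms.*

1. *The condition $\neg\mathrm{Ext}_\varphi(L,U)$ is monotone.*
2. *If $d\le1$, then $\mathrm{Ext}_\varphi(L,U)$ iff $\mathrm{Ext}_\varphi(\{s,t\},U)$ for all $s,t\in L$.*
3. *$\mathrm{Ext}_\varphi$ is definable in FO if $d,c<2$, and in FO(TC) if $c\le2$.*

Part 2 extends the 2-coherence of Kontinen [2013] and the compatible pairs of Durand et al. [2022].

*Proof.* We use induction. If $d=0$, then $\mathrm{Ext}_\varphi(L,U)$ means $L\subseteq\mathrm{Max}_\varphi(U)$, and Lemma 5 applies. Assume $d>0$. Then the root is not $\exists$. Write $\psi_i$ for its children and $\mathrm{Ext}_i$ for $\mathrm{Ext}_{\psi_i}$.

**Atomic rules.** For dependence and exclusion, the condition is that $L\subseteq U$ and no pair in $L$ violates the atom.

For independence, the condition is that $L\subseteq U$ and all $s,t\in L$ agreeing on $\bar x$ have a witness in $U$. This is clearly necessary. Conversely, let $X$ be the set of all these witnesses. It contains $L$. Suppose $u,u'\in X$ agree on $\bar x$ and witness $(s,t)$ and $(s',t')$. Then a witness for $(s,t')$ is also one for $(u,u')$. So $X$ satisfies the atom.

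**($\wedge$)-rules.** If $\psi_2$ is a first-order formula $\alpha$, the condition is $\mathrm{Ext}_1(L,U\cap\alpha)$, and symmetrically. If neither child is flat, the absence of a clash forces $c_1=c_2=0$. By downward closure, the condition is $\mathrm{Ext}_1(L,U)\wedge\mathrm{Ext}_2(L,U)$.

**($\forall$)-rule.** Again $c_1=0$. The condition is that $L\subseteq U$ and $\mathrm{Ext}_1(N(L),W)$, where $W$ is the team of all assignments. Part 2 is preserved because any two members of $N(L)$ lie in some $N(\{s,t\})$.

**($\vee$)-rules.** If $d_2=0$, put $M=\mathrm{Max}_{\psi_2}(U)$. The condition is $\mathrm{Ext}_1(L\setminus M,U)$, since the right-hand team can always be enlarged to $M$. The case $d_1=0$ is symmetric.

Otherwise $d_1=d_2=1$. The condition is that $L=L_1\cup L_2$ with $\mathrm{Ext}_i(L_i,U)$ for both $i$. By part 2 for the children, this is satisfiability of the 2-CNF formula with clauses
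$$\begin{array}{ll}p_{1,s}\vee p_{2,s}&\text{for }s\in L,\\ \neg p_{i,s}\vee\neg p_{i,t}&\text{for }s,t\in L\text{ with }\neg\mathrm{Ext}_i(\{s,t\},U).\end{array}\tag{3}$$
The presence of each clause is a monotone condition. Unsatisfiability means that some variable and its negation reach each other in the implication graph. This is monotone and definable in FO(TC).

**($\vee^b$)-rules.** Neither child is mixed, and at most one has positive $c$. Up to symmetry there are two cases.

In the first, $d_1=d_2=1$ and $c_1=c_2=0$. By downward closure it suffices to split $L$ itself. We use (3), identifying $p_{i,s}$ with $p_{i,t}$ whenever $s(x)=t(x)$.

In the second, $c_1=0$ and $d_2=0$. Put $M=\mathrm{Max}_{\psi_2}(U;L)$. We claim that the condition is $\mathrm{Ext}_1(L\setminus M,U)$.

- If $X=Y\cup Z$ witnesses $\mathrm{Ext}_\varphi(L,U)$, then $Z$ satisfies (2). So $Z\subseteq M$ and $L\setminus M\subseteq Y$.
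- Conversely, downward closure gives $L\setminus M\models\psi_1$. By (2), no value of $x$ occurs in both $M$ and $L\setminus M$. Hence $L\cup M\subseteq U$ satisfies $\varphi$.

If $\psi_2$ is a first-order formula $\alpha$, then $M$ is first-order definable. It consists of those $s\in U\cap\alpha$ for which every $t\in L$ with $t(x)=s(x)$ lies in $U\cap\alpha$. Otherwise $c=\infty$, and part 3 asserts nothing. Part 2 concerns only two flat children. There it holds because a block fails iff one member violates the left disjunct and one violates the right.

In all rules, the bits describing the new arguments are monotone in the old ones. The rules that can give $d=1$ preserve part 2. Transitive closure is introduced only when $d=2$ or $c=2$. Since $\varphi$ is fixed, only a bounded number of logspace constructions are composed. ∎

*Proof of Theorem 3, part 1.* Apply (1). A flat formula is encoded by negative unit clauses. Lemma 5 gives the dual-Horn and 1-EDH rows. If $c=0$ and $d\le1$, Lemma 6 shows that the clauses $\neg X[s]\vee\neg X[t]$ for $\{s,t\}\not\models\varphi_{\bar a}$ form a logspace encoding of $\varphi_{\bar a}$.

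For a tame shape, take the conjunction over $\bar a$ of the circuits from Lemma 6. It computes $\neg\mathrm{Ext}_\varphi$. We turn it into clauses as in Bessiere et al. [2009], using one variable per gate.

- The input $g=[s\in L]$ gives $X[s]\to g$, and $g=[s\notin U]$ gives $\neg X[s]\to g$.
- A gate $g=g_1\wedge g_2$ gives $g_1\wedge g_2\to g$.
- A gate $g=g_1\vee g_2$ gives $g_1\to g$ and $g_2\to g$.
- True constants are asserted, and the output is negated.

A partial assignment to the $X[s]$ specifies $L$ and $U$. Unit propagation derives every gate of value 1, so it finds a contradiction whenever $\mathrm{Ext}_\varphi(L,U)$ fails. If $X\models\varphi$, the gate values for $L=U=X$ give a model. This is therefore a unit-refuting encoding.

If $c=0$ and $d\le2$, the shape is tame. By downward closure we may replace all inputs $[s\notin U]$ by 0. The clauses are then Horn. ∎

### 3.2 The proof of Theorem 3: lower bounds

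We need gadgets that work inside an arbitrary syntax tree. We build them in an abstract form first.

A *$\sigma$-network* on a finite set $R$ of *rows* is defined recursively.

- At a leaf, each row is *free*, *forbidden* or *active*. There are no active rows at $\mathsf{fo}$ or $\mathsf{con}$. An active row carries labels $(x,y)$, or $(x,y,z)$ at $\mathsf{ind}$. A set is accepted if it has no forbidden row and the labels of its active rows satisfy the atom.
- At a binary node, there is a network on $R$ for each child. At $\vee^b$ there is also a partition of $R$ into blocks.
- At a quantifier, there is a network for the child on some set $R'$, and a map $N:R\to\mathcal P(R')$.

Acceptance at inner nodes follows the clauses of Section 2.1.

**Lemma 7.** *Every shape $\sigma$ has a formula $\varphi_\sigma$ with the following property. From a $\sigma$-network on $R$ one can compute in logspace a structure, an identification of the rows with distinct assignments, and a team $X_0$ disjoint from $R$, such that for all $X\subseteq R$,*
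$$X\text{ is accepted}\iff X\cup X_0\models\varphi_\sigma.$$

*Proof.* The difficulty is that constancy, dependence and independence atoms hold in every singleton team, so they cannot forbid a row directly.

Let $K$ be the number of leaves plus one. For every leaf $\ell$ and $1\le k\le K$, add an *anchor* $(\ell,k)$ to all row sets. It forms its own block, and every map $N$ sends it to its own singleton. It is free at $\ell$ and at those leaves whose lowest common ancestor with $\ell$ is $\wedge$. It is forbidden at the other leaves. Its *index* is $k$, and all other rows have index 1. Let $X_0$ be the set of anchors.

Rename the labels of active rows so that they are not integers. Give a non-active row of index $k$ the following labels.

| leaf formula | free | forbidden |
|---|---|---|
| $x=y$ | $(0,0)$ | $(0,1)$ |
| $x\mid y$ | $(0,1)$ | $(0,0)$ |
| $x\subseteq y$ | $(0,0)$ | $(1,0)$ |
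| $x\,\Upsilon\,y$ | $(0,k)$ | $(1,1)$ |
| $\mathrm{dep}(x)$ | $0$ | $k$ |
| $\mathrm{dep}(x,y)$ | $(0,0)$ | $(0,k)$ |
| $y\perp_xz$ | $(0,0,0)$ | $(0,k,k)$ |

Represent a row by a tuple of fixed length that lists its name, its labels at the leaves and its blocks. Unused entries are 0. The free variables of $\varphi_\sigma$ hold one such tuple $\bar w$. Each quantifier binds a fresh copy $\bar w'$, guarded by an atom that is interpreted by its map $N$. Each leaf and each $\vee^b$ reads its own entries of the innermost copy. By locality, evaluations of $\varphi_\sigma$ follow the network rules at all inner nodes.

Suppose $X$ is accepted. Send each anchor $(\ell,k)$ along the path to $\ell$, and through all subtrees that leave this path at a conjunction. Every leaf then receives no forbidden row, and it receives free rows of all $K\ge2$ indices. Its free rows satisfy the atom, as do its active rows. The two groups share no label, so together they satisfy the atom.

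Conversely, take an evaluation of $X\cup X_0$. Leaves of the first four kinds receive no forbidden row. A leaf of the last three kinds receives forbidden rows of at most one index, and none at all if it receives a free row. By the choice of $K$, there is an index $k$ such that no leaf receives a forbidden row of index $k$.

The anchor $(\ell,k)$ therefore cannot leave the path to $\ell$ at a disjunction, so it reaches $\ell$. Thus every leaf receives a free row, and no leaf receives a forbidden one. Witnesses for active rows are active. Deleting the anchors shows that $X$ is accepted. ∎

We say that $\sigma$ *represents* $\mathcal F\subseteq\mathcal P(R)$ if there is a $\sigma$-network on a disjoint union $R\cup M\cup O$ such that
$$X\in\mathcal F\iff X\cup M\cup O'\text{ is accepted for some }O'\subseteq O.$$
The rows in $M$ are *fixed*. If $O=\emptyset$, then $\sigma$ *defines* $\mathcal F$. Fixing more rows preserves both notions. Projection preserves representation.

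The *product* of families on disjoint row sets consists of the unions of one member of each. The *pullback* of $\mathcal F$ along $h:R'\to R\cup\{\mathit{free},\mathit{forbidden}\}$ consists of the sets $X\subseteq R'$ with $\mathit{forbidden}\notin h(X)$ and $h(X)\cap R\in\mathcal F$. A family is *flat* if it only forbids individual rows. We describe families by Boolean conditions on rows.

**Lemma 8.** *Parts 1–3 hold both as stated and with "represents" in place of "defines". The two children of a binary node can be interchanged.*

1. *Every shape defines all flat families. The families it defines are closed under products and pullbacks.*
2. *If the children of a node define given families, the node defines the result of applying its operation to them.*
3. *A shape defines every family that a subshape defines. The shape $\forall\sigma_1$ defines intersections of families that $\sigma_1$ defines.*
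4. *If $\sigma_1$ represents $\mathcal F$, then $\sigma_1\vee\sigma_2$, $\sigma_1\vee^b\sigma_2$ and $\exists\sigma_1$ define $\mathcal F$.*
5. *If $\sigma_1$ defines $a\leftrightarrow b$ and $\mathcal F_1,\dots,\mathcal F_k$, then $\sigma_1\vee^b\sigma_2$ defines every projection of $\bigcap_i\mathcal F_i$.*

*Proof.* (1) For products, take the disjoint union of the networks, with disjoint labels. For pullbacks, proceed by induction on the shape. Give $r$ the status, labels, blocks and $N$-set of $h(r)$. Rows mapped to *free* or *forbidden* get that status and lie in new blocks. At a quantifier, send them to a new free or forbidden row of the child. Evaluations transfer in the two directions by images and preimages. Flat families are pullbacks of the family $\{\emptyset\}$ on the empty row set.

(2) Keep the auxiliary rows of the children disjoint. Make those of one child free for the other child at $\wedge$, and forbidden for it at a disjunction. Put them in singleton blocks. At a quantifier, pass them on by singleton $N$-sets.

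(3) For the first claim, make all rows free or all rows forbidden for the other child, or use $N(r)=\{r\}$. For the second, take the product of the families and let $N(r)$ consist of all copies of $r$.

(4) Fix the rows of $O$. At a disjunction, let $\sigma_2$ allow exactly these rows, and use singleton blocks. At $\exists$, put $N(o)=\{o,*\}$ for $o\in O$, where $*$ is a new free row, and put $N(r)=\{r\}$ otherwise.

(5) For each row $r$, create a block of fixed rows $r_0,\dots,r_k$, all free on the right. On the left, impose $\mathcal F_i$ on the rows $r_i$. If $r$ is kept by the projection, add $r$ as a singleton block, forbid it on the right, and impose $r\leftrightarrow r_0$ on the left. The left-hand conditions concern disjoint rows, so part 1 applies. The blocks sent to the left can form exactly those members of $\bigcap_i\mathcal F_i$ that extend the given rows. ∎

We use the following families.

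- A *link family* is given by conditions $\bigvee P_i\leftrightarrow\bigvee Q_i$, where all sets $P_i,Q_i$ are pairwise disjoint. It is a pullback of a product of copies of $a\leftrightarrow b$.
- $\mathrm{NAND}_k$ consists of the proper subsets of $k$ rows, and $\mathrm{OR}_k$ of the nonempty subsets.
- The rows of $\mathrm{SAT}_k$ are the nonempty clauses with at most $k$ literals over $n$ variables. Its members are the satisfiable sets.
- For a digraph $G$, $\mathrm{Succ}(G)$ consists of the vertex sets in which every vertex has a successor.

**Lemma 9.** *Let $\sigma$ be a fixed shape. The following hold with networks computable in logspace from $1^n$, $G$ and the link conditions.*

1. *If $c>0$, then $\sigma$ defines all link families.*
2. *It defines $\mathrm{SAT}_1$ if $d\ge1$, $\mathrm{NAND}_3$ if $d\ge3/2$, $\mathrm{SAT}_2$ if $d\ge2$, and $\mathrm{SAT}_3$ if $d>2$.*
3. *If it has a clash, it represents $\mathrm{SAT}_3$.*
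4. *If $c\ge2$, it represents $\mathrm{Succ}(G)$. If $c>2$, it represents $\mathrm{Succ}(G)\cap\mathcal F$ for every link family $\mathcal F$.*

*Proof.* We use Lemma 8 throughout. Each construction is a bounded composition of its logspace operations.

(1) It suffices to define $a\leftrightarrow b$ at a leaf. At $\mathsf{inc}$, use the labels $(0,1),(1,0)$. At $\mathsf{ano}$, use $(0,0),(0,1)$. At $\mathsf{ind}$, use $(0,1,0),(0,1,1)$, together with fixed rows $(0,0,0),(0,0,1)$. The last gadget adapts one of Durand et al. [2022].

(2) Each family in the list yields the preceding one. Indeed, $\mathrm{SAT}_2$ is a restriction of $\mathrm{SAT}_3$, and the clauses $p,\ \neg p\vee q,\ \neg q$ give $\mathrm{NAND}_3$. Fixing a row gives $\mathrm{NAND}_2$, and $\mathrm{SAT}_1$ is a product of copies of $\mathrm{NAND}_2$.

We use induction on $\sigma$. Nothing is needed if a child has the same width $d$. The remaining cases are as follows.

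*Leaves.* To define $\mathrm{NAND}_2$, use $(0,0),(0,1)$ at $\mathsf{dep}$, use $(0,1),(1,0)$ at $\mathsf{exc}$, and use $(0,0,0),(0,1,1)$ at $\mathsf{ind}$.

*$\exists\sigma_1$ with $d_1>0$.* Put $\mathrm{SAT}_1$ on the child, and let $N(C)$ be the set of literals of $C$. This defines $\mathrm{SAT}_3$.

*Either disjunction, with $d_1=d_2=1$.* Use singleton blocks. Rows are pairs of literals. The left child requires the first components to be consistent, and the right child the second components. Thus the two children choose valuations, and each row must have its first literal true in the first valuation or its second true in the second. Additional fixed rows $(p,\neg p)$ and $(\neg p,p)$ force the valuations to agree. This defines $\mathrm{SAT}_2$.

*Either disjunction, with $d_1\ge3/2$ and $d_2\ge1$.* Use singleton blocks. Write every clause with three literal occurrences, repeating literals if necessary, and take the occurrences as rows. Fix the first two, and let the third stand for the clause. The left child imposes $\mathrm{NAND}_3$ on each triple, and the right child requires consistency. Exactly the clauses that are present must send a literal to the right. This defines $\mathrm{SAT}_3$.

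*$\vee^b$ with flat children.* Take one block $\{a,b\}$. Forbid $a$ on one side and $b$ on the other. This defines $\mathrm{NAND}_2$.

*$\vee^b$ with $d=3/2$ and $d_1>0$.* Take one block $\{a_1,a_2,a_3\}$. Impose $\neg a_1\vee\neg a_2$ on the left, and forbid $a_3$ on the right. This defines $\mathrm{NAND}_3$.

*$\vee^b$ with $d=3/2$ and $c_1>0$.* Take blocks $\{a_1\},\{e_2,a_2\},\{e_3,a_3\}$, with $e_2,e_3$ fixed. On the left, impose $a_1\leftrightarrow e_2$ and $a_2\leftrightarrow e_3$, and forbid $a_3$. On the right, forbid $a_1$. If all $a_i$ are present, the blocks are forced to the left in turn, which is impossible. Otherwise let $a_i$ be the first absent row. Send the first $i$ blocks to the left and the others to the right. This defines $\mathrm{NAND}_3$.

*$\vee^b$ with a mixed child.* Take clauses and their literal occurrences as rows. Let $\mathcal T_1$ be the link family saying that a clause is present iff one of its occurrences is. Let $\mathcal T_2$ say that the present occurrences are consistent. The mixed child defines both. The projection of $\mathcal T_1\cap\mathcal T_2$ to the clauses is $\mathrm{SAT}_3$, so Lemma 8(5) applies.

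(3) A clash at $\wedge$ or $\forall$ defines $\mathcal T_1\cap\mathcal T_2$.

For a clash at $\vee^b$, replace each literal $\neg p$ by a new variable $p'$. Add fixed clauses $p\vee p'$ and $\neg p\vee\neg p'$. Every clause is now positive or negative. The left child imposes $\mathcal T_1$ on the positive clauses and their occurrences, and forbids all other rows. The right child does the same for the negative clauses. The occurrences of each variable form a block, and clauses are singleton blocks. The block condition is then exactly $\mathcal T_2$.

(4) At $\mathsf{inc}$, label a vertex $v$ by $(v^+,v^-)$ and an edge $(v,w)$ by $(w^-,v^+)$. Projection to the vertices gives $\mathrm{Succ}(G)$.

The same family is a projection of the intersection of the two link families
$$v\leftrightarrow\bigvee_{e\text{ leaving }v}e,\qquad\quad v\leftrightarrow v^*\vee\bigvee_{e\text{ entering }v}e,\tag{4}$$
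where the $v^*$ are new rows. This handles a conjunction with $c_1=c_2=1$. A conjunction with $c_1\ge2$ and $c_2\ge1$ represents $\mathrm{Succ}(G)\cap\mathcal F$ by induction. For $\forall$ or $\vee^b$ with $c>0$, apply Lemma 8(3) or 8(5) to $\mathcal F$ and the two families in (4). In all other cases a child has the same width $c$. ∎

The class 1-EDH requires a separate argument.

**Lemma 10.** *There are intersections of two link families, on $8n^2$ rows, whose 1-EDH-encodings have size $2^{\Omega(n)}$.*

*Proof.* For positions $i\in\mathbb Z_n$ and branches $b\in\{0,1\}$, take disjoint two-element sets $P_i^b,Q_i^b$. Let $\mathcal H$ be the intersection of the link families
$$\bigvee P_i^b\leftrightarrow\bigvee Q_i^b,\qquad\quad\bigvee(Q_i^0\cup Q_i^1)\leftrightarrow\bigvee(P_{i+1}^0\cup P_{i+1}^1).\tag{5}$$
Call its minimal nonempty members *tours*. At each position, a tour independently makes one of eight choices: a branch $b$, a row of $P_i^b$ and a row of $Q_i^b$.

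*Claim.* Let $n$ be large. Suppose a single 1-EDH formula $\Theta$ with at most $2^{n/2-1}$ variables encodes $\mathcal G\subseteq\mathcal H$, and $\emptyset\in\mathcal G$. Then $\mathcal G$ contains at most half of the tours.

Call a position *full* if all eight choices occur there among the tours in $\mathcal G$. If at most $n/2$ positions are full, the proportion of tours is at most $(7/8)^{n/2}$. So assume that more are full. At a full position, the two rows of a tour are *incomparable*: $\Theta$ entails neither implication between them.

Identify models with their sets of true variables. Let $B(v)$ consist of $v$ and the variables reachable from it by back clauses, and extend this notation to sets. Since each variable has at most one back clause, any two members of $B(v)$ are comparable. We use the following observation.

> (∗) Let $J$ be a model and $W$ a subset of a model. If every forward clause of a variable in $W$ has a right-hand variable in $J\cup W$, then $J\cup B(W)$ is a model.

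Indeed, a variable reached by a back clause has its forward clause satisfied by the variable it was reached from. No negative unit clause is violated, because $B(W)$ is contained in a model.

For each tour $T\in\mathcal G$, fix a model $I_T$ whose set of rows is $T$. For $v\in I_T$, let $f(v)\in I_T$ be a right-hand variable of its forward clause, or $v$ itself if it has none. Choose $v_0\in T$ and put $v_{j+1}=f(v_j)$.

Apply (∗) with a model $J$ that has no rows. It shows that the rows of $B(\{v_j,v_{j+1},\dots\})$ form a member of $\mathcal H$ contained in $T$. That member is $T$ or $\emptyset$, and it is $T$ for $j=0$. A change from $T$ to $\emptyset$ would put all of $T$ in one $B(v_j)$, contradicting incomparability. Hence the cycle $C_T$ in which the sequence ends satisfies $T\subseteq B(C_T)$.

Suppose $C_T$ meets $C_{T'}$, while $T$ and $T'$ take different branches at a full position. Start with $I_{T'}$. Walk backwards around $C_T$ from a common variable, adding one set $B(v)$ at a time. By (∗), every stage is a model. The two rows of $T$ at that position are absent at first and present at the end. No other row of their branch is ever added. By (5), they enter at the same stage. They thus lie in one $B(v)$, a contradiction.

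Tours whose cycles contain a given variable therefore agree on more than $n/2$ branches. They form at most a fraction $2^{-n/2}$ of all tours. Summing over the variables proves the claim.

Now give $\emptyset$ probability $1/2$, and spread the rest evenly over the tours. Consider an encoding of the product of $n$ copies of $\mathcal H$ with at most $2^{n/2-1}$ variables. By the claim, the projection of any disjunct to any factor has probability at most $3/4$. So each disjunct covers product probability at most $(3/4)^n$, and at least $(4/3)^n$ disjuncts are needed. ∎

*Proof of Theorem 3, part 2.* Suppose $\sigma$ represents $\mathcal F$. By Lemma 7, a $\mathcal K$-encoding for $\varphi_\sigma$ yields one for $\mathcal F$ by adding unit clauses on team variables and quantifying variables. This preserves all eight classes and increases the size by at most a factor polynomial in $|A|$. Our networks have size polynomial in $n$. It therefore suffices to prove bounds $2^{n^{\Omega(1)}}$ for represented families.

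Let $\mathcal B$ be a fixed family that is not closed under the operation associated with $\mathcal K$. In a $\mathcal K$-encoding of the product $\mathcal B^n$, every disjunct projects to a proper subfamily of each factor. Hence there are at least $(|\mathcal B|/(|\mathcal B|-1))^n$ disjuncts. If $c>0$, we obtain $\mathrm{OR}_k$ by fixing a row in a link family. Lemma 9 thus supplies the following choices.

| class | assumption | $\mathcal B$ |
|---|---|---|
| dual-Horn, affine | $d>0$ | $\mathrm{NAND}_2$ |
| Horn, affine | $c>0$ | $\mathrm{OR}_2$ |
| 2-CNF | $d>1$ | $\mathrm{NAND}_3$ |
| 2-CNF | $c>0$ | $\mathrm{OR}_3$ |

Unit and implicative 2-CNF formulas are both Horn and dual-Horn, so they are covered. So is 1-EDH when $d>0$. A shape with a fork defines intersections of two link families, and Lemma 10 applies.

Finally, let $\sigma$ be non-tame. Then it represents $\mathrm{SAT}_3$. Take a unit-refuting encoding of this family, of size $S$. This includes the remaining Horn case, $d>2$.

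As in Bessiere et al. [2009], simulate unit propagation with one gate for each literal and each round. A literal is derived once the negations of all other literals in one of its clauses have been derived. Taking the conjunction over all disjuncts gives a monotone circuit of size $S^{O(1)}$. It tests whether setting the rows of $X$ to true causes a contradiction. Since $\mathrm{SAT}_3$ is downward closed, it tests whether the clause set $X$ is unsatisfiable.

Apply this circuit to the usual formula for $(k-1)$-colourability of an $m$-vertex graph, where $k=\lfloor m^{1/4}\rfloor$. The clauses $\bigvee_jp_{v,j}$, split into 3-clauses, are always present. The clause $\neg p_{u,j}\vee\neg p_{v,j}$ is present iff $uv$ is an edge. This uses $n=O(mk)$ variables. The resulting circuit accepts graphs with a $k$-clique and rejects $(k-1)$-colourable graphs. The theorem of Alon and Boppana gives $S\ge2^{n^{\Omega(1)}}$. ∎

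## 4 Deriving the complexity of reasoning tasks

### 4.1 Model checking

In model checking the whole team is given, so outermost conjunctions and universal quantifiers involve no choice. A *component* of a shape is a maximal subshape whose root is $\vee$, $\vee^b$ or $\exists$.

Assign to a shape $\sigma$ the first class in the following list that applies.

**Definition 11.** The class $\mathcal C(\sigma)$ is:

1. NP, if some component has $d>2$ or has a clash strictly below its root;
2. PTIME, if some component has $c>2$;
3. NL, if some component has $d=2$ or $c=2$;
4. FO, otherwise, with the team given as a relation.

**Theorem 12.** *Model checking for every formula of shape $\sigma$ is in $\mathcal C(\sigma)$. In the first three cases, model checking for $\varphi_\sigma$ is $\mathcal C(\sigma)$-complete.*

*Proof.* Guessing an evaluation always gives membership in NP. Assume that case 1 does not apply, and remove constancy atoms by (1).

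The teams that reach the components, and the leaves outside components, are first-order definable from the input team. Those leaves can be checked in FO. For a tame component, apply Lemma 6 with $L=U$. This gives a test in FO, NL or PTIME, as required.

The only possible non-tame component is a clash $\psi_1\vee^b_x\psi_2$ with $d_1=d_2=0$. It has $c=\infty$. It holds in $X$ iff
$$X=\mathrm{Max}_{\psi_1}(X;X)\cup\mathrm{Max}_{\psi_2}(X;X),$$
which is a polynomial-time test by Lemma 5.

For hardness, Lemmas 7 and 8(3) reduce membership in a family defined by a component to model checking for $\varphi_\sigma$. In case 1, a component defines $\mathrm{SAT}_3$, either by Lemma 9(2) or by Lemmas 9(3) and 8(4). A component with $d=2$ defines $\mathrm{SAT}_2$. These give NP-hardness and NL-hardness.

A component with $c\ge2$ defines every projection of $\mathrm{Succ}(G)$. If $c>2$, it defines every projection of $\mathrm{Succ}(G)\cap\mathcal F$, for a link family $\mathcal F$. For roots $\vee$ and $\exists$, apply Lemma 9(4) to a child and then Lemma 8(4). For the root $\vee^b$, apply Lemma 8(5) using (4). By projecting to one row, we can therefore test whether a given vertex belongs to some member of the family.

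For NL-hardness, take an acyclic digraph and add a loop at $t$. Then $s$ belongs to a member of $\mathrm{Succ}(G)$ iff $s$ reaches $t$.

For PTIME-hardness, take a monotone circuit with given inputs. True inputs have loops, and false inputs have no successors. An OR gate has edges to its inputs. For an AND gate $g$ with inputs $g_1,g_2$, add a vertex $g'$, the edges $(g,g_1)$ and $(g',g_2)$, and the link $g\leftrightarrow g'$. By induction on depth, every gate in a member of $\mathrm{Succ}(G)\cap\mathcal F$ is true. Conversely, the true gates and their primed copies form a member. So the output belongs to a member iff the circuit accepts. ∎

### 4.2 Consequences for particular fragments

**Anonymity.** DKV prove an NL bound for formulas built from inclusion, anonymity, constancy and first-order formulas by $\vee$, $\exists$ and conjunction with first-order formulas. Without inclusion atoms these formulas have $d=0$ and $c\le1$, so their model checking is first-order.

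The NL bound also survives if conjunctions of two such inclusion-free formulas are admitted as additional building blocks. By Theorem 3, this larger fragment has no polynomial-size 1-EDH encodings. Two conjuncts are the limit unless NL = PTIME, since $(\mathsf{ano}\wedge\mathsf{ano}\wedge\mathsf{ano})\vee\mathsf{fo}$ has a PTIME-complete formula.

**Block disjunction.** The arXiv version of DKV lists $\vee^b_x$ as a dual-Horn operator. This cannot hold, because $P(y)\vee^b_x\neg P(y)$ is not closed under unions. Their clauses link all assignments that agree on $x$, including those outside the team.

By Theorem 12, the shape $\exists(\mathsf{fo}\vee^b\mathsf{fo})$ already has an NP-complete formula. Their polynomial-time bound for inclusion logic with unrestricted block disjunction therefore fails unless PTIME = NP. Definition 11 identifies the shapes in which block disjunction remains tractable. They include the horizontal decomposition $\mathsf{dep}\vee^b\mathsf{ano}$ that motivated the operator.

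**Counting and enumeration.** The argument that DKV use for dual-Horn encodings extends to all tame shapes.

**Corollary 13.** *For a fixed formula of tame shape, the satisfying teams between given teams $L$ and $U$ can be enumerated with polynomial delay and polynomial space. Counting them is in $\#\mathrm P$.*

*Proof.* Decide the membership of the assignments one at a time, discarding a branch as soon as $\mathrm{Ext}_\varphi$ fails. By (1) and Lemma 6, each test takes polynomial time. Every remaining branch leads to a solution. The same test verifies a guessed team. ∎

## References

[Alon and Boppana, 1987] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7(1):1–22.

[Barlag et al., 2026] T. Barlag, N. Fröhlich, M. Hannula, P. G. Kolaitis, Juha Kontinen, A. Meier and J. Väänänen. Aspects of coherence in dependence logic. arXiv:2605.31269.

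[Bessiere et al., 2009] C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI 2009*. arXiv:0905.3757.

[Durand et al., 2022] A. Durand, Juha Kontinen, N. de Rugy-Altherre and J. Väänänen. Tractability frontier of data complexity in team semantics. *ACM Transactions on Computational Logic* 23(1).

[Durand, Kontinen and Väänänen, 2022] A. Durand, Juha Kontinen and J. Väänänen. Modular SAT-based techniques for reasoning tasks in team semantics. arXiv preprint, April 2022.

[Fröhlich et al., 2025] N. Fröhlich, P. G. Kolaitis and A. Meier. Disjunctions of two dependence atoms. arXiv preprint.

[Galliani, 2012] P. Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. *Annals of Pure and Applied Logic* 163(1):68–84.

[Hannula and Hella, 2019] M. Hannula and L. Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706.

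[Immerman, 1988] N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17(5):935–938.

[Kontinen, 2013] Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101(2):267–291.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. *STOC 1978*, 216–226.

[Väänänen, 2007] J. Väänänen. *Dependence Logic*. Cambridge University Press.
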